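\documentclass{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\USW}{\mathrm{USW}}
\newcommand{\ESW}{\mathrm{ESW}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\PU}{P_{\mathrm U}}
\newcommand{\PE}{P_{\mathrm E}}

\title{The Price of Feasibility for Indivisible Goods:\\ Hereditary and Matroid Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much social welfare is lost when every bundle of indivisible goods must belong to a given hereditary family. Lam, Li and Sun \cite{LLS25} bounded this loss for cardinality constraints. We treat arbitrary hereditary constraints in their model, in which $n$ agents have normalized additive utilities and every good must be allocated.

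Let $\chi$ be the least number of feasible bundles that cover the goods. Let $H$ be the largest integer such that $H$ disjoint sets of goods each have fractional chromatic number at least $H$. For every hereditary constraint and every $n>\chi$, we give a formula for the utilitarian price that is accurate to a factor of $n/(n-\chi)$; its value lies between $H/2$ and $H+1$. For every matroid, we show that the price is $\Theta(H)$ as soon as $n\ge\chi+H$, and for smaller $n$ we give a bound that is tight up to a constant in the worst case. We also show that under a matroid constraint, any feasible partial allocation can be replaced by a complete feasible one in which every agent loses a factor of at most $\min\{\chi,\lceil n/(n-\chi)\rceil\}$. This is the exact worst case for all $n\ge\chi\ge2$. Finally, the egalitarian price of a matroid is at most $\chi$, whereas every other hereditary constraint has a minor whose egalitarian price is infinite.
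\end{abstract}

\section{Introduction}

Rules about what one person may receive are part of most allocation problems. A student cannot take two courses that meet at the same hour. The projects assigned to a team must fit within its budget, and the machines sent to a workshop must fit into bays that can hold them. Each of these rules is \emph{hereditary}: removing goods from an acceptable bundle leaves it acceptable. Each may also keep goods away from the agents who value them most, and the person who sets the rule would like to know how costly this can be.

Lam, Li and Sun \cite{LLS25} studied this cost for the rule that nobody receives more than $k$ of the $m$ goods. They showed that utilitarian welfare drops by a factor of at most $\frac12\bigl(1+\sqrt{1+(m-1)/k}\bigr)$, which is essentially tight, and they found the corresponding factor for egalitarian welfare. They also gave bounds for goods divided into categories, each with its own limit.

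Two features of cardinality constraints make their analysis possible. The loss from trimming a bundle can be read off from the number of goods it has in each category. Moreover, the trimmed goods can always be handed to agents who have room for them. Both features disappear for more general rules, even for matroids. In particular, the duty to allocate goods that nobody wants can force agents to give up almost everything that they do want. This leads to the question we address.

\begin{quote}
\emph{Which property of a constraint determines its worst-case cost in social welfare, and how much of this cost comes from having to allocate every good?}
\end{quote}

\subsection{Our Contribution}

The \emph{price} of a constraint is the worst-case ratio between the optimal welfare and the optimal welfare of a feasible allocation. Utilities are additive and normalized, all agents face the same constraint, and all goods must be allocated. Our bounds use the following parameters.
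\begin{itemize}
\item The \emph{chromatic number} $\chi$ is the least number of agents who can hold all the goods. We call $\sigma=n-\chi$ the number of \emph{spare agents}.
\item The \emph{density} $d(S)$ of a set of goods is its fractional chromatic number. Under a cardinality limit $k$, it is $\max\{1,|S|/k\}$.
\item The \emph{index} $H$ is the largest integer such that there are $H$ disjoint sets of density at least $H$. It is defined like the $h$-index of a publication list.
\end{itemize}

\paragraph{Hereditary constraints.}
For every hereditary constraint with $n>\chi$, the utilitarian price lies between $\Phi$ and $\frac{n}{n-\chi}\Phi$, where
\[
\Phi=\max\ \frac{1+s}{1+\sum_{i=1}^s 1/d(S_i)}
\]
and the maximum is over $s<n$ disjoint sets that do not cover all the goods (Theorem~\ref{thm:hered}). The formula is therefore asymptotically exact, including the leading constant, whenever $\chi=o(n)$. We always have $H/2<\Phi\le H+1$. For example, a unit budget on small goods of large total cost $L=o(n)$ has price $(\frac12+o(1))\sqrt L$.

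The egalitarian price can be infinite. We show that a constraint is a matroid exactly when this price is finite for all of its minors (Theorem~\ref{thm:char}).

\paragraph{Matroid constraints.}
For conflict graphs, the utilitarian price need not be $O(H)$ unless a constant fraction of the agents are spare. For matroids, $H$ spare agents suffice. More precisely, every matroid has utilitarian price
\[
O\Bigl(H+\frac{H^2}{n-\chi+1}\Bigr),
\]
and for all $n\ge\chi\ge2$ some matroid attains this bound up to an absolute constant (Theorem~\ref{thm:matutil}). For example, if the edges of the complete graph $K_v$ are divided into forests among $n\ge v/2+v^{2/3}$ agents, then the price is $\Theta(v^{2/3})$.

We then prove a guarantee that holds for all agents at once. Any allocation $(S_1,\dots,S_n)$ can be replaced, in polynomial time, by a complete feasible allocation in which each agent $i$ loses a factor of at most
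\[
\min\Bigl\{\chi,\ \Bigl\lceil\frac{n}{n-\chi}\Bigr\rceil\, d(S_i)\Bigr\}.
\]
This is the exact worst case for all $n\ge\chi\ge2$ and every integer bound on the densities (Theorem~\ref{thm:each}). It implies that the egalitarian price of every matroid is at most $\chi$, which is within $1$ of the truth whenever $n-1$ goods lie outside some densest set (Theorem~\ref{thm:egal}). It also transfers welfare and share guarantees from partial to complete allocations: if $n\ge2\chi$, then completion costs no agent more than half of her utility.

\subsection{Related Work}

The price of fairness goes back to Bertsimas et al.\ \cite{BFT11} and Caragiannis et al.\ \cite{CKKK12}. For indivisible goods, the prices of balancedness and of envy-freeness up to one good (EF1) are both $\Theta(\sqrt n)$ \cite{BLMS21,BBS20}; see Li et al.\ \cite{LLLTT24} for further results. The closest work to ours is that of Lam, Li and Sun \cite{LLS25}, which covers uniform and partition matroids. Our lower bound $\Phi$ adapts the instance in their Lemma~1, and for a single category our formula reduces to their bound once integrality is relaxed. For a single category with few spare agents, their upper bound is sharper than ours. Bei et al.\ \cite{BLLS24} study the price of connectivity, which is not a hereditary constraint. Castera et al.\ \cite{CGL24} study a price of group fairness when a matroid specifies which individuals can be served.

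Work on matroid constraints has concentrated on the existence of fair allocations \cite{BB18,DFS20,CES24}. Akrami et al.\ \cite{ALRV25} and B\'erczi et al.\ \cite{BLRT26} show how to split a set, or a single weight function, evenly among disjoint bases. Cookson and Shah \cite{CS26} obtain complete EF1 allocations for transversal matroids, and for graphic matroids and gammoids when $n$ is at least about $2\chi$. For general hereditary constraints, Li and Vetta \cite{LV21} and Hummel \cite{Hum24} obtain maximin share guarantees, but their feasible bundles need not cover the goods. Suksompong \cite{Suk21} surveys the area.

Our matroid proofs use classical tools, namely Rado's theorem \cite{Rado42} and the multiple exchange property of Brylawski, Greene and Woodall \cite{Bry73,Gre73,Woo74}. Sorting goods by value and securing them at regular intervals is an idea familiar from the rounding of Shmoys and Tardos \cite{ST93}.

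\section{Preliminaries}

Let $N=[n]=\{1,\dots,n\}$ be the set of agents, and let $M$ be a set of $m$ goods. Agent $i$ has a nonnegative additive utility function $u_i$ with $u_i(M)=1$. A \emph{partial allocation} is a tuple $\cA=(A_1,\dots,A_n)$ of disjoint, possibly empty bundles. It is an \emph{allocation} if the bundles cover $M$, and we sometimes call it \emph{complete} for emphasis. We write $\USW(\cA)=\sum_i u_i(A_i)$ and $\ESW(\cA)=\min_i u_i(A_i)$.

A \emph{hereditary constraint} is a family $\cF\subseteq2^M$ that contains all singletons and is closed under taking subsets. Its members are \emph{feasible}, and so is a partial allocation whose bundles all belong to $\cF$. The constraint is a \emph{matroid} if, whenever $X,Y\in\cF$ and $|X|<|Y|$, some $g\in Y\setminus X$ has $X\cup\{g\}\in\cF$. In that case $r(X)$ denotes the \emph{rank} of $X$, the size of its largest feasible subset. The rank function is submodular.

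Let $\chi(S)$ be the least number of feasible sets that partition $S$, and let $\chi=\chi(M)$. A \emph{colouring} is a partition of $M$ into $\chi$ feasible \emph{classes}. Feasible allocations exist exactly when $n\ge\chi$, and the constraint is vacuous if $\chi=1$. We therefore assume $n\ge\chi\ge2$, and we put $\sigma=n-\chi$.

\begin{definition}
The \emph{utilitarian price} and the \emph{egalitarian price} of $\cF$ for $n$ agents are
\[
\PU=\sup_{u_1,\dots,u_n}\frac{\max_{\cA}\USW(\cA)}{\max_{\cA\text{ feasible}}\USW(\cA)},
\qquad
\PE=\sup_{u_1,\dots,u_n}\frac{\max_{\cA}\ESW(\cA)}{\max_{\cA\text{ feasible}}\ESW(\cA)},
\]
where $\cA$ ranges over complete allocations, $0/0=1$, and $x/0=\infty$ for $x>0$.
\end{definition}

For fixed utilities, we write $\OPT$ and $W$ for the numerator and denominator of the first ratio.

\begin{definition}
The \emph{density} of a nonempty set $S\subseteq M$ is
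\[
d(S)=\min\Bigl\{\sum_{F\in\cF}x_F:\ x\ge0,\ \sum_{F\ni g}x_F\ge1\text{ for all }g\in S\Bigr\}.
\]
The \emph{index} $H$ is the largest integer for which there are $H$ disjoint nonempty sets of density at least $H$.
\end{definition}

Since $1\le d(S)\le\chi(S)\le\chi$, we have $1\le H\le\chi\le n$. We will use five standard facts.
\begin{itemize}
\item[(F1)] We have $W\ge1$. Indeed, assigning the bundles of a feasible allocation in uniformly random order gives each agent expected utility $1/n$.
\item[(F2)] If $0\le y\le1/d(S)$, then some random feasible subset of $S$ contains each good of $S$ with probability exactly $y$. To obtain it, draw $F$ with probability $x_F/d(S)$ for an optimal $x$, and delete goods with suitable probabilities. In particular, $S$ has a feasible subset worth at least $u_i(S)/d(S)$ to agent $i$.
\item[(F3)] By linear programming duality, there is a normalized utility function $w_S$ that vanishes outside $S$ and satisfies $w_S(F)\le1/d(S)$ for every $F\in\cF$.
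\item[(F4)] In a matroid, $d(S)=\max_{\emptyset\ne X\subseteq S}|X|/r(X)$ and $\chi(S)=\lceil d(S)\rceil$.
\item[(F5)] Given two matroids on a set $Z$ with ranks $r_1$ and $r_2$, the set $Z$ splits into an independent set of each if and only if $r_1(T)+r_2(T)\ge|T|$ for all $T\subseteq Z$.
\end{itemize}
The last two follow from Edmonds' matroid polytope and matroid partition theorems \cite[Chapters 40 and 42]{Sch03}.

\section{Hereditary Constraints}\label{sec:hered}

In this section, $\cF$ is an arbitrary hereditary constraint.

\subsection{Utilitarian Social Welfare}

Define
\begin{equation}\label{eq:phi}
\Phi=\max\ \frac{1+s}{1+\sum_{i=1}^s1/d(S_i)},
\end{equation}
where $0\le s\le n-1$ and $S_1,\dots,S_s$ are disjoint nonempty sets whose union is not $M$. Taking $s=0$ shows that $\Phi\ge1$.

\begin{theorem}\label{thm:hered}
Every hereditary constraint satisfies $H/2<\Phi\le H+1$ and $\PU\ge\Phi$. If $n>\chi$, then
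\[
\PU\le\frac{n}{n-\chi}\,\Phi,
\]
and if $n\ge m+\chi$, then $\PU=\Phi$.
\end{theorem}
\begin{proof}
Combine Lemmas~\ref{lem:lower} and~\ref{lem:upper} below.
\end{proof}

\begin{lemma}\label{lem:lower}
We have $\PU\ge\Phi$ and $H/2<\Phi\le H+1$.
\end{lemma}
\begin{proof}
Let $S_1,\dots,S_s$ attain \eqref{eq:phi}, and let $g$ be a good outside their union. Give agent $i\le s$ the utility function $w_{S_i}$ from (F3), and let every other agent value only $g$. Then $\OPT=1+s$, while every feasible partial allocation has welfare at most $1+\sum_i1/d(S_i)$. Hence $\PU\ge\Phi$.

Next, take $H$ disjoint sets of density at least $H$, and use all but one of them in \eqref{eq:phi}. This gives $\Phi\ge H/(1+\frac{H-1}{H})>H/2$. Conversely, among any $s$ disjoint sets, at most $H$ have density at least $H+1$. The denominator in \eqref{eq:phi} is thus at least $1+\frac{s-H}{H+1}=\frac{1+s}{H+1}$.
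\end{proof}

For the upper bound, $\chi$ agents collect whatever the others do not keep. The others keep each of their goods with probability at most $1/\Phi$, even if they could keep more. The collectors then receive enough to make up for the agents whose bundles are dense.

\begin{lemma}\label{lem:upper}
If $n>\chi$, then $W\ge\frac{n-\chi}{n}\cdot\frac{\OPT}{\Phi}$. If $n\ge m+\chi$, then $W\ge\OPT/\Phi$.
\end{lemma}
\begin{proof}
Let $\cA^*$ be a utilitarian-optimal allocation, and put $v_i=u_i(A_i^*)\le1$ and $\lambda=1/\Phi$. Let $G$ consist of the $\chi$ agents with the smallest $v_i$. Let $N'$ be the set of the other agents whose bundles are nonempty. Then $\sum_{i\in N'}v_i\ge\frac{n-\chi}{n}\OPT>0$. If $n\ge m+\chi$, then at least $\chi$ bundles are empty, and this sum equals $\OPT$. It therefore suffices to prove $W\ge\lambda\sum_{i\in N'}v_i$.

For $i\in N'$, put $y_i=\min\{\lambda,1/d(A_i^*)\}$, and let $y=\max_{i\in N'}y_i$. We claim that
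\begin{equation}\label{eq:deficit}
\sum_{i\in N'}(\lambda-y_i)\le1-y.
\end{equation}
Only the agents of $B=\{i\in N':y_i<\lambda\}$ contribute to the sum, and $|B|\le n-1$. If their bundles do not cover $M$, then \eqref{eq:phi} gives $\lambda(1+|B|)\le1+\sum_{i\in B}y_i$, so the sum is at most $1-\lambda\le1-y$. If their bundles cover $M$, then $B=N'$. In this case, apply \eqref{eq:phi} to these bundles with one bundle attaining $y_i=y$ left out. We obtain $\lambda|B|\le1+\sum_{i\in B}y_i-y$, which is \eqref{eq:deficit}.

Now construct a random feasible allocation. By (F2), give each $i\in N'$ a feasible subset of $A_i^*$ that contains each good with probability $y_i$. Independently, match the classes of a fixed colouring to the agents of $G$ uniformly at random, and give each of them what remains of her class.

Each good remains with probability at least $1-y$, and it then goes to a uniformly random member of $G$. By normalization, the expected total utility of $G$ is at least $1-y$. By \eqref{eq:deficit} and $v_i\le1$, the expected total utility of $N'$ is
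\[
\sum_{i\in N'}y_iv_i=\lambda\sum_{i\in N'}v_i-\sum_{i\in N'}(\lambda-y_i)v_i\ \ge\ \lambda\sum_{i\in N'}v_i-(1-y).
\]
Adding the two estimates completes the proof.
\end{proof}

The dependence on the number of spare agents comes from the requirement to allocate every good, and it cannot be avoided in general. The next two statements are proved in the appendix.

\begin{proposition}\label{prop:slack}
\begin{itemize}
\item[(a)] If feasible partial allocations are admitted, then the utilitarian price lies between $\Phi$ and $2\Phi$ for every hereditary constraint and every $n\ge\chi$.
\item[(b)] For all $n$ and $\chi\ge2$ with $n-\chi\ge\sqrt\chi$, there is a graph of chromatic number $\chi$ whose independent sets form a constraint with $\PU\ge\frac{n}{4(n-\chi)}H$.
\end{itemize}
\end{proposition}

\begin{corollary}\label{cor:budget}
Suppose that the goods have costs of at most $\varepsilon$ summing to $L$, and that a bundle is feasible when it costs at most $1$. If $\varepsilon\to0$, $L\to\infty$ and $L/n\to0$, then $\PU=(\frac12+o(1))\sqrt L$.
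\end{corollary}

\subsection{Egalitarian Social Welfare}

Spare agents do not bound the egalitarian price. Suppose that each agent $i$ values only her own good $g_i$, and that one further good conflicts with every $g_i$. Then $\chi=2$, but whoever receives the extra good has utility zero, so $\PE=\infty$. This obstruction is exactly what separates matroids from other constraints.

A \emph{minor} of $\cF$ is a constraint $\{Y\subseteq M':Y\cup K\in\cF\}$ on a set of goods $M'\subseteq M\setminus K$, where $K\in\cF$ and $K\cup\{g\}\in\cF$ for every $g\in M'$.

\begin{theorem}\label{thm:char}
A hereditary constraint is a matroid if and only if each of its minors has finite egalitarian price for every number of agents for which that minor admits a feasible allocation.
\end{theorem}
\begin{proof}
Minors of matroids are matroids, so their prices are finite by Theorem~\ref{thm:egal} below. If $\cF$ is not a matroid, then the exchange axiom fails for some $X,Y\in\cF$ with $X\setminus Y=\{z\}$ and $Y\setminus X=\{g_1,g_2\}$ \cite[Theorem 39.1]{Sch03}. Take $K=X\cap Y$ and $M'=\{z,g_1,g_2\}$. The maximal feasible sets of this minor are $\{z\}$ and $\{g_1,g_2\}$, which is the example above with two agents.
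\end{proof}

\section{Matroid Constraints}\label{sec:mat}

From now on, $\cF$ is a matroid. The proof of Lemma~\ref{lem:upper} takes away the bundles of $\chi$ agents. This is too expensive when $\chi$ is close to $n$, and it gives no guarantee to individual agents. Instead, we let all agents share the task of absorbing unwanted goods. The following lemma is the common step of our upper bounds.

\begin{lemma}\label{lem:rado}
Let $(S_1,\dots,S_n)$ be a partial allocation, and call agent $i$ the \emph{owner} of the goods in $S_i$. Let $K_i\subseteq S_i$ be feasible sets, and put
\[
M_0=M\setminus\bigcup_iK_i,\qquad r_i(X)=r(X\cup K_i)-|K_i|.
\]
Let $L_1,\dots,L_p$ be subsets of $M_0\cap\bigcup_iS_i$, called \emph{lists}, and write $L_J=\bigcup_{a\in J}L_a$. Suppose that
\begin{equation}\label{eq:rado}
\sum_{i\in N}r_i\bigl(T\cup(L_J\cap S_i)\bigr)\ge|T|+|J|\qquad\text{for all }T\subseteq M_0\text{ and }J\subseteq[p].
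\end{equation}
Then there are distinct goods $g_1\in L_1,\dots,g_p\in L_p$ and a complete feasible allocation in which each agent $i$ receives $K_i$ and each $g_a$ goes to its owner.
\end{lemma}
\begin{proof}
Rado's theorem \cite{Rado42} states that a finite family of sets in a matroid has distinct representatives forming an independent set if and only if every $j$ of the sets have a union of rank at least $j$.

Call $U\subseteq N\times M_0$ independent if $K_i\cup U_i$ is feasible for every $i$, where $U_i=\{g:(i,g)\in U\}$. This defines a matroid with rank function $\sum_ir_i(U_i)$. Consider the sets $N\times\{g\}$ for $g\in M_0$, together with the sets $\{(i,g):g\in L_a\cap S_i\}$ for $a\in[p]$. Rado's condition for this family is \eqref{eq:rado}.

Let $g_a$ be the good in the representative of list $a$. These goods are distinct, because the representatives are distinct and each good has at most one owner. Give $K_i$ to agent $i$ and each $g_a$ to its owner. Give every other good $g$ to the agent in the representative of $N\times\{g\}$. All pairs used are representatives, so all bundles are feasible.
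\end{proof}

Our matching examples also have a common source. Fix $n\ge\chi\ge2$ and integers $t\ge1$ and $1\le D\le\chi$. The goods of the \emph{slot matroid} are a set $Q$ of size $\chi t$ and sets $S_1,\dots,S_n$ of size $D$, all disjoint. A bundle $A$ is feasible if
\[
|A\cap Q|+\sum_{j\in N}\max\{|A\cap S_j|-1,0\}\le t.
\]
In words, a bundle has $t$ slots that accept any good and, for each $j$, one slot that accepts only goods of $S_j$. This is a transversal matroid. Agent $i$ values each good of $S_i$ at $1/D$ and all other goods at zero.

\begin{lemma}\label{lem:slot}
The slot matroid has chromatic number $\chi$, and it satisfies $d(S_i)=\max\{1,D/(t+1)\}$ and $H^2\le\chi+nD/t$. Every feasible allocation satisfies $\sum_i|A_i\cap S_i|\le n+\sigma t$.
\end{lemma}
\begin{proof}
Covering $Q$ takes $\chi$ bundles. This many suffice for all the goods, since a bundle can hold $t$ goods of $Q$ and one good of each $S_j$. A subset of $S_i$ is feasible exactly when it has at most $t+1$ goods, which gives $d(S_i)$.

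Any $t$ goods are feasible, so $d(S)\le\max\{1,|S|/t\}$ for all $S$. If $H\ge2$, then a set of density at least $H$ has at least $Ht$ goods, and hence $H^2\le m/t=\chi+nD/t$. If $H=1$, this inequality is trivial.

Finally, feasibility gives $|A_i\cap S_i|\le t+1-|A_i\cap Q|$. The right-hand sides sum to $n(t+1)-\chi t=n+\sigma t$.
\end{proof}

\subsection{Utilitarian Social Welfare}

Write $\bar\sigma=\max\{n-\chi,1\}$.

\begin{theorem}\label{thm:matutil}
For every matroid and every $n\ge\chi$,
\[
\frac H2<\PU\le2(H+1)\Bigl(1+\frac H{\bar\sigma}\Bigr).
\]
In particular, $H/2<\PU\le4(H+1)$ whenever $n\ge\chi+H$. For all $n\ge\chi\ge2$, some transversal matroid of chromatic number $\chi$ has $\PU\ge H^2/(4\bar\sigma)$, and thus attains the upper bound up to an absolute constant.
\end{theorem}
\begin{proof}
The first inequality is in Lemma~\ref{lem:lower}. Lemma~\ref{lem:utiltight} gives the examples, and Lemma~\ref{lem:utilupper} gives the upper bound.
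\end{proof}

\begin{lemma}\label{lem:utiltight}
If $D=\chi$ and $n/\bar\sigma\le t\le n$, then the slot matroid satisfies
\[
\PU\ge\frac{n\chi}{n+\sigma t}\ge\frac{H^2}{4\bar\sigma}.
\]
\end{lemma}
\begin{proof}
We have $\OPT=n$, and Lemma~\ref{lem:slot} gives $W\le(n+\sigma t)/\chi$. For the second inequality, note that $n+\sigma t\le2\bar\sigma t$ and $H^2\le\chi+n\chi/t\le2n\chi/t$.
\end{proof}

For $n=\chi=t$, this matroid has price $n$ although $H\le\sqrt{2n}$. By Proposition~\ref{prop:slack}(a), its price would be only $O(\sqrt n)$ if goods could be discarded.

For the upper bound, we first show that very dense sets are scarce.

\begin{lemma}\label{lem:scarce}
For each integer $k\ge1$, any family of disjoint sets of density at least $k(H+1)$ has at most $H/k$ members. In particular, $\chi\le(H+1)^2$.
\end{lemma}
\begin{proof}
By (F4), each member contains a nonempty set $X$ with $|X|\ge k(H+1)r(X)$. Split $X$ into $k$ parts of size at least $(H+1)r(X)$. Every part has density at least $H+1$, and at most $H$ disjoint sets can have this property. Taking $k=H+1$ shows that $d(M)<(H+1)^2$, so $\chi=\lceil d(M)\rceil\le(H+1)^2$.
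\end{proof}

The next lemma is the main step. A set $T$ of unwanted goods can displace an agent's bundle only if the bundle adds little rank to $T$. If many bundles have this property, then their unions form many disjoint dense sets, which Lemma~\ref{lem:scarce} rules out.

\begin{lemma}\label{lem:rank}
Suppose that $\sigma\ge1$, and put $k=\lfloor2H/\sigma\rfloor+1$ and $x=k(H+1)$. If $X_1,\dots,X_n$ are disjoint sets with $|X_i|\le x\,r(X_i)$, then every $T\subseteq M$ satisfies
\[
\sum_{i\in N}r(T\cup X_i)\ge|T|+\frac1x\sum_{i\in N}|X_i|.
\]
\end{lemma}
\begin{proof}
Define the \emph{excess} of agent $i$ as
\[
e_i=\frac{|X_i|}x-\bigl(r(T\cup X_i)-r(T)\bigr).
\]
Since $|X_i|/x\le r(X_i)\le r(T\cup X_i)$, we have $e_i\le r(T)$. The desired inequality says that $\sum_ie_i\le n\,r(T)-|T|$. As $|T|\le\chi\,r(T)$, it suffices to prove $\sum_ie_i\le\sigma\,r(T)$.

Go through the agents of positive excess and collect them into groups, closing a group as soon as its total excess is larger than $r(T)$. Each closed group has total excess at most $2r(T)$. The agents left over at the end have total excess at most $r(T)$.

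Let $\Gamma$ be a closed group, and let $U=\bigcup_{i\in\Gamma}X_i$. By submodularity,
\[
r(U)\le r(T\cup U)\le r(T)+\sum_{i\in\Gamma}\bigl(r(T\cup X_i)-r(T)\bigr)=r(T)+\frac{|U|}x-\sum_{i\in\Gamma}e_i<\frac{|U|}x.
\]
Thus $U$ is nonempty and has density larger than $x$. Different groups give disjoint sets, so by Lemma~\ref{lem:scarce} the number $\ell$ of closed groups satisfies $\ell\le H/k<\sigma/2$. Hence $2\ell+1\le\sigma$, and $\sum_ie_i\le(2\ell+1)r(T)\le\sigma\,r(T)$.
\end{proof}

\begin{lemma}\label{lem:utilupper}
We have $\OPT\le2(H+1)(1+H/\bar\sigma)\,W$.
\end{lemma}
\begin{proof}
If $\sigma=0$, then $\OPT\le n=\chi\le(H+1)^2$, and (F1) gives the claim. Otherwise, take $x$ from Lemma~\ref{lem:rank}. Start with a utilitarian-optimal allocation, and replace each bundle of density larger than $x$ by the empty set. Call the result $(S_1,\dots,S_n)$. By Lemma~\ref{lem:scarce}, at most $H$ bundles are replaced, so $\sum_iu_i(S_i)\ge\OPT-H$.

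Sort the $z$ goods of $\bigcup_iS_i$ by their values to their owners, $w_1\ge\dots\ge w_z$. For $1\le a\le\lceil z/x\rceil$, let $L_a$ consist of the first $(a-1)x+1$ goods. We verify \eqref{eq:rado} with all $K_i$ empty. By (F4), the sets $X_i=L_J\cap S_i$ satisfy the hypothesis of Lemma~\ref{lem:rank}. If $J$ is empty, that lemma gives \eqref{eq:rado} directly. Otherwise, for $a=\max J$, it gives
\[
\sum_ir(T\cup X_i)-|T|\ge\frac{(a-1)x+1}x>a-1.
\]
The left-hand side is an integer, so it is at least $a\ge|J|$.

In the allocation from Lemma~\ref{lem:rado}, the good $g_a$ is worth at least $w_{(a-1)x+1}$ to its owner. Therefore
\[
W\ge\sum_aw_{(a-1)x+1}\ge\frac1x\sum_{j=1}^zw_j\ge\frac{\OPT-H}x.
\]
By (F1), it follows that $\OPT\le(x+H)W$. Finally,
\[
x+H\le(H+1)(1+2H/\sigma)+H\le2(H+1)(1+H/\sigma).\qedhere
\]
\end{proof}

The price of a natural matroid need not follow the square-root law of cardinality and budget constraints. The calculation for the following example is in the appendix.

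\begin{corollary}\label{cor:forest}
Let the goods be the edges of $K_v$, and let the feasible bundles be the forests. If $n\ge v/2+v^{2/3}$, then $\PU=\Theta(v^{2/3})$.
\end{corollary}

\subsection{Egalitarian Social Welfare}

We now protect all agents simultaneously. Put $q=\lceil n/(n-\chi)\rceil$, with $q=\infty$ if $n=\chi$.

\begin{theorem}\label{thm:each}
Let $\cF$ be a matroid, and let $(S_1,\dots,S_n)$ be any partial allocation, feasible or not. There is a complete feasible allocation $\cA$ such that
\[
u_i(A_i)\ge\frac{u_i(S_i)}{\min\{\chi,\ q\,d(S_i)\}}\qquad\text{for every }i\text{ with }S_i\ne\emptyset.
\]
For all $n\ge\chi\ge2$ and every integer $\delta\ge1$, the resulting factor $\min\{\chi,q\delta\}$ for bundles of density at most $\delta$ is the best possible, even for transversal matroids.
\end{theorem}

A nonempty feasible bundle has density $1$. The theorem thus says that the exact worst-case cost of completing a feasible partial allocation is $\min\{\chi,q\}$. Its proof uses the following consequence of the multiple exchange property \cite{Bry73,Gre73,Woo74}, whose standard argument we include.

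\begin{lemma}\label{lem:separate}
Let $K_1,\dots,K_\chi$ be disjoint sets, each contained in some class of a given colouring. Then there is a colouring $(B_1,\dots,B_\chi)$ with $K_j\subseteq B_j$ for every $j$.
\end{lemma}
\begin{proof}
Suppose that a class $X$ contains two of the nonempty sets $K_j$. Then some class $Z$ contains none of them. Let $X_1$ be one of the two sets, and let $X_2=X\setminus X_1$. For $T\subseteq Z$, submodularity gives
\[
\bigl(r(T\cup X_1)-|X_1|\bigr)+\bigl(r(T\cup X_2)-|X_2|\bigr)\ge r(T\cup X)+r(T)-|X|\ge|T|.
\]
Apply (F5) to the contractions by $X_1$ and $X_2$. It splits $Z$ into $Z_1$ and $Z_2$ such that $X_1\cup Z_1$ and $X_2\cup Z_2$ are feasible. Use these two sets as classes in place of $X$ and $Z$. Every $K_j$ still lies within a class, and one more class now contains a nonempty $K_j$. Repeat until the nonempty sets lie in distinct classes, and then relabel the classes.
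\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:each}]
We start with the lower bound. Take the slot matroid with $t=\min\{q,\chi\}-1$ and $D=\min\{\chi,q\delta\}$. Here $t\ge1$ because $q\ge2$, and Lemma~\ref{lem:slot} gives $d(S_i)\le\delta$. We also have $\sigma t<n$, since either $\sigma=0$ or $t\le q-1<n/\sigma$. Every feasible allocation therefore has $\sum_i|A_i\cap S_i|<2n$. Some agent $i$ receives at most one good of $S_i$, and so $u_i(A_i)\le u_i(S_i)/D$.

For the upper bound, fix a colouring. Let $Y_i$ be the most valuable, for agent $i$, of the intersections of $S_i$ with the classes. Let $I_i$ be her most valuable feasible subset of $S_i$. For $S_i\ne\emptyset$ we have $u_i(Y_i)\ge u_i(S_i)/\chi$ and, by (F2), $u_i(I_i)\ge u_i(S_i)/d(S_i)$. It thus suffices to give every agent a utility of at least $\max\{u_i(Y_i),u_i(I_i)/q\}$. We choose the sets $K_i$ and the lists of Lemma~\ref{lem:rado} as follows.
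\begin{itemize}
\item If $u_i(Y_i)\ge u_i(I_i)/q$, then $K_i=Y_i$, and agent $i$ has no lists. This covers every agent when $\sigma=0$.
\item Otherwise, sort $I_i$ in order of nonincreasing value, and let $K_i$ consist of its first good. For each integer $a\ge1$ with $an/\sigma\le|I_i|-1$, agent $i$ has a list consisting of the first $\lceil an/\sigma\rceil$ goods of $I_i\setminus K_i$.
\end{itemize}
In both cases, $K_i$ lies within a class of the colouring.

To verify \eqref{eq:rado}, fix $T$ and $J$. Put $X_i=L_J\cap S_i$ and $\rho_i=r_i(T\cup X_i)$. We bound $\sum_i\rho_i$ in two ways.

First, suppose that $J$ contains $j_i\ge1$ lists of agent $i$. Then $|X_i|\ge j_in/\sigma$. The set $K_i\cup X_i\subseteq I_i$ is feasible, so $\rho_i\ge|X_i|$. Summing over the agents gives
\begin{equation}\label{eq:first}
\sigma\sum_{i\in N}\rho_i\ge n|J|.
\end{equation}

Second, let $G$ be any set of $\chi$ agents. By Lemma~\ref{lem:separate}, there is a colouring $(B_i)_{i\in G}$ with $K_i\subseteq B_i$. As $T$ is disjoint from $K_i$, we get $\rho_i\ge|T\cap B_i|$ for $i\in G$, and hence $\sum_{i\in G}\rho_i\ge|T|$. Averaging over all choices of $G$ gives
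\begin{equation}\label{eq:second}
\chi\sum_{i\in N}\rho_i\ge n|T|.
\end{equation}
Adding \eqref{eq:first} and \eqref{eq:second} and dividing by $n=\sigma+\chi$ proves \eqref{eq:rado}.

Let $\cA$ be the allocation from Lemma~\ref{lem:rado}. An agent of the first kind receives all of $Y_i$, as required. Consider an agent $i$ of the second kind, and let $c_j$ be the number of goods she receives among the first $j$ goods of $I_i$. These $j$ goods include $K_i$ and all of her lists with $a\le\sigma(j-1)/n$. Hence
\[
c_j\ge1+\Bigl\lfloor\frac{\sigma(j-1)}n\Bigr\rfloor\ge1+\Bigl\lfloor\frac{j-1}q\Bigr\rfloor\ge\frac jq.
\]
Let $w_1\ge\dots\ge w_z$ be her values for the goods of $I_i$, and put $w_{z+1}=0$. Then
\[
u_i(A_i)\ge\sum_{j=1}^z(w_j-w_{j+1})c_j\ge\frac1q\sum_{j=1}^z(w_j-w_{j+1})j=\frac{u_i(I_i)}q.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:egal}
Every matroid satisfies $\PE\le\chi=\lceil d(M)\rceil$. If $m\ge n$, then also
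\[
\PE\ge\max_{1\le|S|\le m-n+1}d(S)\ge\frac{m-n+1}m\,d(M).
\]
In particular, $\chi-1<\PE\le\chi$ whenever at least $n-1$ goods lie outside some set of density $d(M)$.
\end{theorem}
\begin{proof}
For the upper bound, apply Theorem~\ref{thm:each} to an egalitarian-optimal allocation. For the lower bound, give agent $1$ the utility function $w_S$ from (F3), and let the other agents value one good each, all distinct and outside $S$. The optimal egalitarian welfare is $1$, but no feasible bundle is worth more than $1/d(S)$ to agent $1$.

For the last inequality of the display, take $X$ with $|X|/r(X)=d(M)$. Let $S\subseteq X$ have $\min\{|X|,m-n+1\}$ goods. Then $|S|\ge\frac{m-n+1}m|X|$ and $d(S)\ge|S|/r(X)$.
\end{proof}

Theorem~\ref{thm:each} also carries results about partial allocations over to complete ones. The \emph{maximin share} $\mu_i$ of agent $i$ is the maximum of $\min_ju_i(B_j)$ over all feasible partial allocations $(B_1,\dots,B_n)$. Restricting this maximum to complete allocations could only lower it.

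\begin{corollary}\label{cor:transfer}
Let $\cF$ be a matroid and $\gamma=\min\{\chi,q\}$, so that $\gamma=2$ when $n\ge2\chi$.
\begin{itemize}
\item[(a)] For any nondecreasing welfare function that is homogeneous of degree one, such as Nash welfare, the best complete feasible allocation has at least $1/\gamma$ of the welfare of the best feasible partial allocation.
\item[(b)] Some complete feasible allocation gives every agent $i$ a utility of at least $\mu_i/(2\gamma)$.
\end{itemize}
\end{corollary}
\begin{proof}
For (a), apply Theorem~\ref{thm:each} to the best feasible partial allocation. For (b), Hummel \cite[Theorem 3.1 and Lemma 2.1]{Hum24} proved that every hereditary constraint admits a feasible partial allocation giving each agent at least $\mu_i/2$. Apply Theorem~\ref{thm:each} to it.
\end{proof}

All of our matroid price guarantees can be attained efficiently, provided that in the egalitarian case the unconstrained optimum is supplied.

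\begin{proposition}
Given an independence oracle, rational utilities and $(S_1,\dots,S_n)$, the allocation of Theorem~\ref{thm:each} can be computed in polynomial time. So can a utilitarian-optimal feasible allocation, which meets the guarantee of Theorem~\ref{thm:matutil}.
\end{proposition}
\begin{proof}
The colouring is found by matroid partition, the sets $I_i$ by the greedy algorithm, and the representatives in Lemma~\ref{lem:rado} by matroid intersection. For the second claim, consider two matroids on $N\times M$: the direct sum of $n$ copies of $\cF$, and the partition matroid that allows one pair for each good. Feasible allocations are their common independent sets of size $m$, so weighted matroid intersection applies. These algorithms are described in \cite[Chapters 40--42]{Sch03}.
\end{proof}

\section{Discussion}

Our results separate two sources of welfare loss. The first is the presence of dense sets. One dense set is enough to hurt the worst-off agent, whereas a large utilitarian loss needs many disjoint ones, as measured by $H$. The second is the need to allocate every good, whose cost depends on the number of spare agents. Under a matroid constraint, $H$ spare agents make the utilitarian price $O(H)$, and $\chi$ spare agents let every agent keep half of the value of her feasible bundle.

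Additivity can be relaxed. The upper bounds in Theorems~\ref{thm:hered} and~\ref{thm:matutil}--\ref{thm:egal} hold for normalized utilities that are maxima of nonnegative additive functions, which includes all monotone submodular utilities. To see this, use an additive function that is tight on $M$ in (F1) and for the agents of $G$ in Lemma~\ref{lem:upper}. Everywhere else, use one that is tight on the agent's starting bundle.

Several questions remain open. When $n-\chi$ is much smaller than $H$, Theorem~\ref{thm:matutil} gives the worst case over matroids, but it does not determine the price of each matroid. A parameter that does so would have to account for the way unwanted goods span valuable ones. We also do not know whether the price of a matroid is $(1+o(1))\Phi$ whenever $(n-\chi)/H\to\infty$. Finally, it would be interesting to find the exact cost of completion for subadditive utilities, and for agents who face different matroids.

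\begin{thebibliography}{99}

\bibitem{ALRV25} H.~Akrami, S.~Liu, R.~Raj, and L.~A. V\'egh. Matroids are equitable. arXiv:2507.12100, 2025.

\bibitem{BBS20} S.~Barman, U.~Bhaskar, and N.~Shah. Optimal bounds on the price of fairness for indivisible goods. In \emph{WINE}, 2020.

\bibitem{BLLS24} X.~Bei, A.~Lam, X.~Lu, and W.~Suksompong. Welfare loss in connected resource allocation. arXiv:2405.03467, 2024.

\bibitem{BLMS21} X.~Bei, X.~Lu, P.~Manurangsi, and W.~Suksompong. The price of fairness for indivisible goods. \emph{Theory of Computing Systems}, 65, 2021.

\bibitem{BLRT26} K.~B\'erczi, S.~Liu, V.~Reis, and J.~Tarnawski. Weighted equitability and matroid-constrained discrepancy. arXiv:2608.13983, 2026.

\bibitem{BFT11} D.~Bertsimas, V.~F. Farias, and N.~Trichakis. The price of fairness. \emph{Operations Research}, 59, 2011.

\bibitem{BB18} A.~Biswas and S.~Barman. Fair division under cardinality constraints. In \emph{IJCAI}, 2018.

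\bibitem{Bry73} T.~H. Brylawski. Some properties of basic families of subsets. \emph{Discrete Mathematics}, 6, 1973.

\bibitem{CKKK12} I.~Caragiannis, C.~Kaklamanis, P.~Kanellopoulos, and M.~Kyropoulou. The efficiency of fair division. \emph{Theory of Computing Systems}, 50, 2012.

\bibitem{CGL24} R.~Castera, F.~Garrido-Lucero, P.~Loiseau, S.~Mauras, M.~Molina, and V.~Perchet. The price of opportunity fairness in matroid allocation problems. arXiv:2403.00397, 2024.

\bibitem{CES24} B.~Cookson, S.~Ebadian, and N.~Shah. Constrained fair and efficient allocations. arXiv:2411.00133, 2024.

\bibitem{CS26} B.~Cookson and N.~Shah. Constrained fair allocations via partition matroid reductions. arXiv:2608.31121, 2026.

\bibitem{DFS20} A.~Dror, M.~Feldman, and E.~Segal-Halevi. On fair division under heterogeneous matroid constraints. arXiv:2010.07280, 2020.

\bibitem{Gre73} C.~Greene. A multiple exchange property for bases. \emph{Proceedings of the American Mathematical Society}, 39, 1973.

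\bibitem{Hum24} H.~Hummel. Maximin shares in hereditary set systems. arXiv:2404.11582, 2024.

\bibitem{LLS25} A.~Lam, B.~Li, and A.~Sun. The (exact) price of cardinality for indivisible goods: A parametric perspective. arXiv:2501.01660, 2025.

\bibitem{LLLTT24} Z.~Li, S.~Liu, X.~Lu, B.~Tao, and Y.~Tao. A complete landscape for the price of envy-freeness. arXiv:2401.01516, 2024.

\bibitem{LV21} Z.~Li and A.~Vetta. The fair division of hereditary set systems. \emph{ACM Transactions on Economics and Computation}, 9, 2021.

\bibitem{Rado42} R.~Rado. A theorem on independence relations. \emph{Quarterly Journal of Mathematics}, 13, 1942.

\bibitem{Sch03} A.~Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

\bibitem{ST93} D.~B. Shmoys and \'E.~Tardos. An approximation algorithm for the generalized assignment problem. \emph{Mathematical Programming}, 62, 1993.

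\bibitem{Suk21} W.~Suksompong. Constraints in fair division. \emph{ACM SIGecom Exchanges}, 19, 2021.

\bibitem{Woo74} D.~R. Woodall. An exchange theorem for bases of matroids. \emph{Journal of Combinatorial Theory, Series B}, 16, 1974.

\end{thebibliography}

\appendix

\section{Omitted Proofs for Section~\ref{sec:hered}}

\subsection{Proof of Proposition~\ref{prop:slack}}

(a) The instance of Lemma~\ref{lem:lower} bounds the welfare of partial allocations too, which gives the lower bound. For the upper bound, let $W'$ be the best welfare of a feasible partial allocation. Define $\lambda$, $v_i$, $y_i$ and $B$ as in Lemma~\ref{lem:upper}, but let $N'$ contain all agents with nonempty bundles.

If $B\ne\emptyset$, apply \eqref{eq:phi} to the bundles of all but one member of $B$. The terms $\lambda-y_i$ of these members sum to at most $1-\lambda$, and the omitted term is at most $\lambda$. Hence $\sum_{i\in N'}(\lambda-y_i)\le1$, which also holds if $B=\emptyset$. By (F2), $W'\ge\sum_{i\in N'}y_iv_i\ge\lambda\OPT-1$. Since $W'\ge1$ by (F1), we get $2W'\ge\lambda\OPT$.

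(b) Put $a=\lceil\sqrt\chi\rceil$, so that $a\le\chi$ and $a\le\sigma$. Take $n$ disjoint cliques $S_1,\dots,S_n$ of size $a$, with no edges between them. Add a set $Q$ of $\chi-a$ vertices, each adjacent to every other vertex of the graph. The chromatic number is $\chi$.

Every set satisfies $d(S)\le|S\cap Q|+a$. Therefore $H(H-a)\le\chi\le a^2$, which implies $H\le2a$. Let agent $i$ value each good of $S_i$ at $1/a$, so that $\OPT=n$. In a feasible allocation, $\chi-a$ agents hold a single good of $Q$ and nothing else, and every other agent has utility at most $1/a$. Thus $W\le(\sigma+a)/a\le2\sigma/a$, and $\PU\ge an/(2\sigma)\ge Hn/(4\sigma)$. \qed

\subsection{Proof of Corollary~\ref{cor:budget}}

Let $c(S)$ be the cost of $S$, and put $L'=L/(1-\varepsilon)$. Feasible sets cost at most $1$, so $d(S)\ge c(S)$. If bundles are filled one after another, then all but the last cost more than $1-\varepsilon$. Hence $d(S)\le\chi(S)\le c(S)/(1-\varepsilon)+1$. In particular $\chi=o(n)$, and Theorem~\ref{thm:hered} gives $\PU=(1+o(1))\Phi$.

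For $s$ disjoint sets we have $\sum_id(S_i)\le L'+s$, and the Cauchy--Schwarz inequality gives $\sum_i1/d(S_i)\ge s^2/(L'+s)$. The ratio in \eqref{eq:phi} is therefore at most
\[
\frac{(1+s)(L'+s)}{L'+s+s^2}=1+\frac{sL'}{L'+s+s^2}\le1+\frac{\sqrt{L'}}2.
\]
Conversely, form $s=\lfloor\sqrt L\rfloor$ disjoint sets greedily, each costing between $\sqrt L-2$ and $\sqrt L-1$. They do not cover $M$, and $s<n$. Thus
\[
\Phi\ge\frac{1+s}{1+s/(\sqrt L-2)}=\Bigl(\frac12-o(1)\Bigr)\sqrt L,
\]
which completes the proof. \qed

\section{Omitted Proofs for Section~\ref{sec:mat}}

\subsection{Proof of Corollary~\ref{cor:forest}}

Rank and size are additive over connected components, so the maximum in (F4) is attained by a connected subgraph. A connected subgraph on $p$ vertices has rank $p-1$ and at most $p(p-1)/2$ edges. This shows that $d(M)=v/2$, so $\chi=\lceil v/2\rceil$ and $\sigma\ge v^{2/3}-\frac12$.

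It also shows that a set of density at least $H$ contains a connected subgraph with $p\ge2H$ vertices and at least $H(p-1)\ge H^2$ edges. Hence $H^3\le v^2/2$.

Conversely, form $\lfloor v/a\rfloor$ disjoint groups of $a=\lfloor v^{2/3}\rfloor$ vertices. The complete bipartite graphs between pairs of groups are edge-disjoint. There are $\Omega(v^{2/3})$ of them, and each has density at least $a^2/(2a-1)\ge a/2$. Thus $H=\Theta(v^{2/3})$ and $H=O(\sigma)$, and Theorem~\ref{thm:matutil} gives the claim. \qed

\end{document}
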